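\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\LLP}{\mathrm{LLP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\enc}[1]{\mathrm{Enc}(#1)}

\begin{document}

\title{On the Hierarchy of Bag Sizes in Learning from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), independent examples arrive in bags, and the learner is told only how many examples in each bag are positive. Fish and Reyzin compared efficient learning from one bag with efficient PAC learning and left open the case of many bags. Bags of size one give PAC learning, and one expects learning to become steadily harder as the bags grow.

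We show that this expectation is false, and we determine exactly when efficient distribution-free learnability from bags of size $\ell$ implies the same for size $k$. For $n$-bit examples and sizes up to a fixed power of $n$, the implication holds if and only if $k$ divides $\ell$, or $k$ is bounded, or $k\le\ell$ and $k=O(\log n)$. Thus all bounded sizes are equivalent to PAC learning, unbounded sizes up to logarithmic form a strict hierarchy, and larger sizes are ordered by divisibility. For example, there is a class that is efficiently learnable from bags of every odd size in our range and of no even size above $\log^2 n$. The implications are unconditional. The separations hold against arbitrary hypotheses and assume subexponentially secure indistinguishability obfuscation and low-noise learning parity with noise.
\end{abstract}

\section{Introduction}

We study how the computational difficulty of learning from aggregated labels depends on the amount of aggregation. Election returns and reports on advertising campaigns, for instance, give the number of positive outcomes in a group and withhold the individual outcomes. Such a group is called a \emph{bag}. Whoever releases the data usually chooses the bag size, on the understanding that a larger bag gives less away.

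In PAC learning~\cite{valiant}, each example comes with its label. Fish and Reyzin~\cite{fish} asked how efficient learnability changes when only a proportion is given. In their model there is a single bag, and the learner must find a member of the class that predicts the proportion of positive labels. They showed that this can be harder than PAC learning. They closed by asking what happens with more than one bag, where they expected more to be learnable. With many bags of independent examples there is one model for each bag size, and the first of these is PAC learning. So their comparison becomes the question of how all these models are related.

The statistical side of this question is well developed. Following Yu et al.~\cite{yu}, the work of Busa-Fekete et al.~\cite{easy,nearly} and Li et al.~\cite{li} shows that a number of bags polynomial in the VC dimension, the bag size and the inverse accuracy always suffices. If running time is ignored, all polynomial bag sizes therefore learn the same classes. On the computational side, Saket~\cite{saket21,saket22} and Guruswami and Saket~\cite{gs} proved NP-hardness results for half-spaces, disjunctions and parities. In these results the examples in a bag are adversarially correlated and the form of the hypothesis is restricted. For random bags, Brahmbhatt et al.~\cite{brahmbhatt} gave an efficient algorithm for half-spaces under Gaussian distributions. None of this work separates two bag sizes when the examples are independent.

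We determine all inclusions among these models, for bag sizes up to a fixed power of the length $n$ of an example. The precise statements are in Section~\ref{sec:model}. In Section~\ref{sec:sim} we give three ways to simulate bags of size $\ell$ using bags of size $k$. We can merge bags if $k$ divides $\ell$. We can wait for bags in which all labels agree if $k$ is bounded. We can pad with examples of the more common label if $k\le \ell$ and $k=O(\log n)$. Our main theorem says that, under cryptographic assumptions, there are no other inclusions. In particular, once $k$ is superlogarithmic, adding one example to each bag can turn an intractable problem into an easy one. In fact, above $\log^2 n$, \emph{every} set of sizes that is closed under taking multiples is the set of hard sizes of some class.

The separating classes are defined and learned in Section~\ref{sec:class}. Each example carries a program that checks claims about label counts. The program accepts only a long list of disjoint groups, none of whose sizes is a multiple of $k$, and only if every claimed count is right. One accepted list is enough to label any further example. Bags of size $\ell$ supply such a list when $k\nmid\ell$. A learner with bags of size $k$ must split a bag to form each group, and so must guess many bits at once.

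In Section~\ref{sec:hard} we prove that obfuscating the program makes this intuition correct. This takes work, because indistinguishability obfuscation only hides the difference between \emph{equivalent} circuits. Our program accepts many lists made of the learner's own examples, and the learner may draw far more bags than the program has bits. We use noisy parities to remove the accepted lists in stages, while keeping every bag's count exact.

Placing public cryptographic data in the examples goes back to Kearns and Valiant~\cite{kv}. The closest constructions we know are those of Bun and Zhandry~\cite{bz} and Bun, Cohen and Desai~\cite{bcd}, who use encryption that reveals a function of several examples to separate private learning from PAC and online learning. One of our tools, Lemma~\ref{lem:table}, adapts the multi-input functional encryption of Goyal, Jain and O'Neill~\cite{gjo}.

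\section{Model and main results}\label{sec:model}

Let $c:\{0,1\}^n\to\{0,1\}$ be a target, let $D$ be a distribution on $\{0,1\}^n$, and write $p_c=\mathbb{P}_{x\sim D}[c(x)=1]$. A \emph{$k$-bag} consists of independent examples $x_1,\dots,x_k\sim D$ and their \emph{count} $J=\sum_i c(x_i)$. The \emph{error} of $h$ is $\mathbb{P}_{x\sim D}[h(x)\ne c(x)]$. A \emph{bag size} is a polynomially bounded function $k=k(n)\ge1$ computable in time $\poly(n)$. Classes come with representations that can be evaluated in polynomial time. Logarithms are to base two.

\begin{definition}\label{def:llp}
A class $H$ is in $\LLP_k$ if there is an algorithm with the following guarantee for every $c\in H$ and every $D$. Given $\epsilon,\delta>0$, a bound $s\ge\mathrm{size}(c)$ and independent $k(n)$-bags, it runs in time $\poly(n,s,1/\epsilon,1/\delta)$ and, with probability at least $1-\delta$, returns $h\in H$ with error at most $\epsilon$.
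\end{definition}

So $\LLP_1$ is efficient proper PAC learning. There are two natural weaker goals. In \emph{improper learning}, $h$ may be any circuit. In \emph{proportion matching}, which is the goal in~\cite{fish}, we require $h\in H$ but only $|p_h-p_c|\le\epsilon$. All of our results hold for each of the three goals.

\begin{definition}\label{def:order}
We write $k\preceq\ell$ if there is a constant $C$ such that, for every large enough $n$, at least one of the following holds:
\[
\text{(a) } k(n)\text{ divides }\ell(n);\qquad
\text{(b) } k(n)\le C;\qquad
\text{(c) } k(n)\le\min\{\ell(n),\,C\log n\}.
\]
\end{definition}

The separations rest on the following assumption.

\begin{assumption}\label{ass}
There are constants $0<\beta\le\zeta<1$ such that, for all large $\kappa$, no circuit of size $2^{\kappa^\beta}$ distinguishes the two distributions in any item below with advantage more than $2^{-\kappa^\beta}$.
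\begin{enumerate}
\item \emph{(Indistinguishability obfuscation.)} $\mathcal{O}(1^\kappa,P)$ and $\mathcal{O}(1^\kappa,P')$, for any equivalent circuits $P,P'$ of the same size $\poly(\kappa)$. Here $\mathcal O$ is a fixed randomized polynomial-time algorithm whose output is always a circuit equivalent to its input.
\item \emph{(Low-noise learning parity with noise, LPN.)} $(A,Av+e)$ and $(A,b)$, where $A\in\F_2^{\kappa^3\times\kappa}$, $v$ and $b$ are uniform, and the bits of $e$ are independently $1$ with probability $\kappa^{-\zeta}$.
\item \emph{(Pseudorandom generator.)} $G(\rho)$ for uniform $\rho\in\{0,1\}^\kappa$, and a uniform string of length $2\kappa$. Here $G$ is a fixed polynomial-time function.
\end{enumerate}
\end{assumption}

Jain, Lin and Sahai~\cite{jls} construct obfuscation from well-studied assumptions. Any one value of $\zeta$ suffices for us, for instance the value $1/2$ used by Alekhnovich~\cite{alekhnovich}. The third item follows from the second, with a smaller $\beta$~\cite{hill}, and is listed for convenience.

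\begin{theorem}\label{thm:main}
If $k\preceq\ell$ then $\LLP_\ell\subseteq\LLP_k$. Under Assumption~\ref{ass} there is a constant $\gamma>0$ such that, for all bag sizes $k,\ell\le n^\gamma$,
\[
\LLP_\ell\subseteq\LLP_k\quad\text{if and only if}\quad k\preceq\ell .
\]
\end{theorem}

Reading off Definition~\ref{def:order} gives three regimes.

\begin{corollary}
Under Assumption~\ref{ass}, the following hold for bag sizes at most $n^\gamma$.
\begin{enumerate}
\item $\LLP_k=\LLP_1$ if and only if $k$ is bounded.
\item If $k$ is unbounded and $k=O(\log n)$, then $\LLP_{k+1}\subsetneq\LLP_k$.
\item If $k=\omega(\log n)$, then neither of $\LLP_k$ and $\LLP_{k+1}$ contains the other.
\end{enumerate}
\end{corollary}

Because bags can be merged, any multiple of a hard size is hard. Our second theorem says that this is the only constraint on large sizes, even for a single class.

\begin{theorem}\label{thm:spectrum}
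Suppose Assumption~\ref{ass} holds. For each $n$, let $\mathcal K_n$ be a set of integers in $[\log^2 n,n^\gamma]$ that is closed under taking multiples within this range. There is a class $H$ with the following properties.
\begin{enumerate}
\item One polynomial-time algorithm properly learns $H$ from bags of any size $\ell\le n^\gamma$ outside $\mathcal K_n$.
\item If $k(n)\in\mathcal K_n$ for infinitely many $n$, then $H\notin\LLP_k$. Indeed, no polynomial-time algorithm using $k$-bags achieves expected error $1/2-1/\poly(n)$, even improperly.
\end{enumerate}
\end{theorem}

Taking $\mathcal K_n$ to be the even numbers in the range gives the example in the abstract. Taking the composite numbers gives a class that, within the range, is learnable exactly from bags of prime size.

\section{Simulating one bag size with another}\label{sec:sim}

We begin with the inclusions. Each comes from simulating the bags themselves, so the goal of the learner plays no role.

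\begin{proposition}\label{prop:sim}
If $k\preceq\ell$, then from $k$-bags one can generate $N$ independent $\ell$-bags, up to total variation distance $\delta$, in time $\poly(n,N,1/\delta)$.
\end{proposition}

\begin{proof}
In case (a), merge $\ell/k$ bags at a time. For the other cases, write $p=p_c$ and let $D_0,D_1$ be $D$ conditioned on each label. We use two facts. First, a $k$-bag conditioned on having count $j$ consists of $j$ independent draws from $D_1$ and $k-j$ from $D_0$, in random order. Second, we can toss a coin of bias $p$ by drawing a bag and tossing a coin of bias $J/k$. So it suffices to draw the desired count from the binomial distribution, collect examples with that count from fresh bags chosen only by their counts, and shuffle them. We bound the expected number of bags this takes. Markov's inequality then lets us stop after $2/\delta$ times that number.

In case (b), toss a coin for each of the $N\ell$ labels, and obtain an example with that label by waiting for a bag in which every example has it. Except with probability $\delta/2$, no toss produces a label whose probability is less than $\delta/(2N\ell)$. Each expected wait is then at most $(2N\ell/\delta)^C$.

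In case (c), merging lets us assume $k\le\ell<2k$. By sampling we find, except with probability $\delta/2$, a label that has probability at least $1/3$. By symmetry say it is $0$, so that a bag is all negative with probability at least $3^{-k}$. Draw the desired count $j$. If $j\le k$, wait for a bag with count $j$ and add $\ell-k$ examples from an all-negative bag. If $j>k$, take $j$ examples from two all-positive bags and $\ell-j$ from an all-negative bag. Writing $P_k(j)$ for the probability that a $k$-bag has count $j$, we have
\[
P_\ell(j)\le 4^k p^j(1-p)^{\ell-j}\le 4^k P_k(\min\{j,k\}).
\]
The expected number of bags used for each $\ell$-bag is therefore at most
\[
\ell+3^k+\sum_{j:\,P_\ell(j)>0}\frac{2P_\ell(j)}{P_k(\min\{j,k\})}\le 2k+3^k+4k\cdot4^k,
\]
which is polynomial in $n$.
\end{proof}

\section{Classes efficiently learnable from some bag sizes}\label{sec:class}

We now define the separating classes. Neither their definition nor their learning algorithm uses cryptography.

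Fix positive integers $\lambda\le\mu$, $k\ge2$, $L$ and $t$. The \emph{identifier} $\id(x)$ of $x\in\{0,1\}^\mu$ is its first $\lambda$ bits. A \emph{query} consists of $t$ rows of $L$ such strings, called its entries, together with a size and a claimed count for each row. Both numbers lie in $\{1,\dots,L\}$, so a claimed count is never zero. The \emph{group} of a row is its initial segment of the stated size. A query is \emph{well formed} if no size is a multiple of $k$ and the members of all its groups have pairwise distinct identifiers. It is \emph{true} for $f:\{0,1\}^\lambda\to\{0,1\}$ if it is well formed and, for each group $U$, the claimed count equals $\sum_{x\in U}f(\id(x))$.

\begin{definition}
A {\bf checker} $T$ of {\bf type} $(k,L)$ consists of the parameters above and two circuits $V$ and $W$. A string $x$ is {\bf valid} if $V(x)=1$. The checker is {\bf faithful} to $f$ if, among the queries whose entries are all valid, $W$ accepts exactly those that are true for $f$, and there is at least one of these.
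\end{definition}

We parse an example in $\{0,1\}^n$, when possible, as a padded pair $(T,x)$. Circuit descriptions list their input wires, so $tL\le n$. If $x$ is valid for $T$, the \emph{name} of the example is $(T,\id(x))$. Other examples have no name. For a checker $T$ faithful to $f$, let $c_T$ be the function that is $1$ exactly on the examples named $(T,u)$ with $f(u)=1$.

We represent $c_T$ by $T$ together with any accepted query $Q$ whose entries are valid. This suffices to compute $f(\id(x))$ for a valid $x$. Take the row of $Q$ whose group contains the identifier $\id(x)$, or the first row if there is none. Fill that row with $x$, and set its size and claimed count to $1$. Then $W$ accepts the result if and only if $f(\id(x))=1$. In particular, $c_T$ depends only on $T$.

Given sets $\Pi_n$ of types, let $H_\Pi$ consist of the functions $c_T$ for all faithful checkers with type in $\Pi_n$, together with all \emph{lists}. A list is the indicator of an explicitly given set of names, and its size is at least the number of these names.

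\begin{theorem}\label{thm:learn}
There is an algorithm that properly learns $H_\Pi$ from $\ell$-bags in time $\poly(n,\ell,s,1/\epsilon,1/\delta)$, provided that every $(k,L)\in\Pi_n$ satisfies $\ell\le L$ and $k\nmid\ell$.
\end{theorem}

The idea is to submit the bags themselves to the checker. Since $D$ is arbitrary, we must first remove the examples that are invalid, carry another checker, or repeat often.

\begin{proof}
For every predicate $\varphi$, independence within a bag gives
\[
\E\big[\varphi(x_1)\,(J-(\ell-1)p_c)\big]=\E_{x\sim D}[\varphi(x)c(x)],\qquad p_c=\E[J]/\ell .
\]
This is the identity behind~\cite{easy}. It lets us estimate the \emph{positive mass} $\E[\varphi c]$ of polynomially many efficient predicates to any inverse polynomial accuracy. Put
\[
M=\left\lceil\frac{128\,n\ell}{\epsilon^2\delta}\right\rceil,\qquad
\tau=\min\left\{\frac{\epsilon}{8s},\ \frac{\delta}{4M^2\ell^2}\right\}.
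\]
Every step below uses fresh bags. We use enough of them that the sampling and all the estimates in the first two steps succeed except with probability $\delta/2$.

First, draw enough examples to see every name and every checker of mass at least $\tau$. Estimate the mass and the positive mass of each name seen to within $\tau/8$. Call a name \emph{heavy} if its estimated mass is at least $3\tau/4$. Every other name has mass less than $\tau$. The positive mass of a heavy name is either $0$ or at least $5\tau/8$, so we learn its label.

Second, let $\alpha$ be the mass of the positive examples whose names are not heavy, and estimate it to within $\epsilon/4$. If the estimate is at most $\epsilon/2$, return the list of positive heavy names, whose error is $\alpha\le\epsilon$. Otherwise $\alpha>\epsilon/4$. The target is then not a list, since a list has $\alpha\le s\tau$. So it is some $c_T$, of type $(k,L)\in\Pi_n$. We have seen $T$. Its positive mass exceeds $\epsilon/4$, and that of every other checker is $0$, so estimates to within $\epsilon/10$ identify it.

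Third, call an example \emph{light} if it has a name of the form $(T,u)$ that is not heavy. Let $\rho\ge\alpha$ be the mass of the light examples. We know the label of every example that is not light, so we can compute the number of positive light examples in any bag. Call a bag \emph{useful} if this number is nonzero and its number of light examples is not a multiple of $k$.

We claim that a bag is useful with probability at least $\alpha^2/(2\ell)\ge\epsilon^2/(32\ell)$. Condition on the first example being light and positive, which has probability $\alpha$. If $\ell=1$ or $\rho\ge1-1/(2\ell)$, then all $\ell$ examples are light with probability at least $1/2$, and $k\nmid \ell$. Otherwise, condition also on all examples after the second. Two consecutive integers cannot both be multiples of $k$, so the second example makes the bag useful with probability at least $\min\{\rho,1-\rho\}\ge\alpha/(2\ell)$. This proves the claim.

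Now draw $M$ bags. By Markov's inequality applied to the waiting time, at least $n\ge t$ of them are useful except with probability $\delta/4$. Two light examples share a name with probability at most $M^2\ell^2\tau\le\delta/4$. If neither failure occurs, the light parts of $t$ useful bags, with their counts, form a true query $Q$, where we fill out each row by repetition. Return $(T,Q)$, which represents the target exactly.
\end{proof}

\section{Hardness of learning from the other bag sizes}\label{sec:hard}

In this section we prove the following theorem. We write $\negl(n)$ for a quantity of order $n^{-\omega(1)}$.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass} there is $\gamma>0$ such that the following holds. Let $n$ range over an infinite set, let $k,L\le n^\gamma$, and suppose that one of these cases holds throughout:
\begin{enumerate}
\item[(I)] $k/\log n\to\infty$, in which case put $p=1/2$;
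\item[(II)] $L<k\le\log^2n$ and $k\to\infty$, in which case put $p=2^{-\lceil\log n\rceil}$.
\end{enumerate}
Then there is a random pair $(c,D)$ on which every polynomial-time algorithm using $k$-bags has expected error at least $p-\negl(n)$, whatever circuit it outputs. Every name has negligible mass under $D$. Except with negligible probability, $p_c\ge p/2$ and $c=c_T$ for a faithful checker $T$ of type $(k,L)$ that is carried by every example in the support of $D$.
\end{theorem}

Throughout, $\lambda=\lceil\log^2n\rceil$. We write $X\approx Y$ if no family of circuits of size $\poly(n)$ distinguishes $X$ from $Y$ with non-negligible advantage. These distinguishers are non-uniform. So, by averaging, a statement proved for all fixed choices of some data also holds when the data are random and are shown to the distinguisher. For the same reason, we may chain polynomially many applications of the lemmas below.

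We use a puncturable pseudorandom function $F_K$ on $\lambda$-bit inputs, with whatever polynomial output length is needed. For any set of $\poly(\kappa)$ inputs fixed in advance, one can compute from $K$ a \emph{punctured key} of size $\poly(\kappa)$ that evaluates $F_K$ outside the set. Given this key, the values on the set are indistinguishable from uniform. The construction of~\cite{ggm} from $G$ has this property~\cite{bw,sw}, with security as in Assumption~\ref{ass} after decreasing $\beta$.

\subsection{Storing data in the examples}

The checker is too small to hold information about every bag that the learner sees. Our first lemma lets the proof store such information in the examples. It is a version of multi-input functional encryption for an unbounded number of messages~\cite{gjo}, proved by the punctured programming method of~\cite{sw}. We give a direct construction because we also need to control the circuit on strings that were not honestly generated.

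Fix a bound $S$ with $2\lambda tL\le S\le n$, and let $\kappa=\lceil S^{1/\beta}\rceil$. Let $I\subseteq\{0,1\}^\lambda$ have size $\poly(n)$, which may be much larger than $S$. A \emph{query over $I$} is a query whose entries are identifiers from $I$ in place of strings. A \emph{presentation} of a Boolean function $g$ on these queries consists of a \emph{record} $R_u\in\{0,1\}^S$ for each $u\in I$ and a circuit $C$ with at most $S$ gates. The circuit must compute $g(Q)$ from $Q$ and the records of its $tL$ entries.

We encode a presentation as follows. Choose independent keys $K_0,K_1,K_2$. Parse $F_{K_0}(u)$ as $\kappa$-bit strings $\rho_{u,i,b}$, for $i\le 2S$ and $b\in\{0,1\}$. Put
\[
y_u=\big(F_{K_1}(u)\oplus R_u,\ F_{K_2}(u)\big)\in\{0,1\}^{2S},\qquad
x_u=\big(u,\ y_u,\ (\rho_{u,i,y_u[i]})_{i\le 2S}\big).
\]
The last component is a one-time signature of $y_u$ in the style of Lamport~\cite{lamport}. Call any string $(u,y,\sigma)$ \emph{authentic} if $G(\sigma_i)=G(\rho_{u,i,y[i]})$ for all $i$. Let $P$ be the following circuit on queries. If some entry is not authentic, it outputs $\bot$. Otherwise it recovers a record from the first half of each $y$, using $K_1$, and applies $C$. The encoding consists of $W=\mathcal O(1^\kappa,P)$ and the strings $(x_u)_{u\in I}$. Here $P$ is padded to the largest size of any circuit in the next proof, which is a fixed polynomial in $S$.

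\begin{lemma}\label{lem:table}
Any two presentations $(C,R)$ and $(C',R')$ of the same function have indistinguishable encodings.
\end{lemma}

\begin{proof}
Start with the encoding of $(C,R)$. The key $K_2$ does not occur in $P$, so we may change the second half of each $y_u$ to $F_{K_2}(u)\oplus R'_u$, signing the new string. Both versions of that half are pseudorandom.

Read the identifiers of the entries of a query as one integer in $[0,2^{\lambda tL})$. Let $P_\theta$ behave like $P$, except that when this integer is less than $\theta$ it recovers the records from the second halves, using $K_2$, and applies $C'$. Then $P_0$ is equivalent to $P$. We show that replacing $P_\theta$ with $P_{\theta+1}$ changes the acceptance probability of a distinguisher by $O(tLS\,2^{-S})$. All the reductions have size $\poly(n)\le2^S$, so Assumption~\ref{ass} applies to them.

Let $Z$ be the set of at most $tL$ identifiers occurring in $\theta$. Make the following changes to either circuit.
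\begin{enumerate}
\item Puncture $K_0$ on $Z$ and hardwire the values $G(\rho_{u,i,b})$ for $u\in Z$. This gives an equivalent circuit.
\item Replace the strings $\rho_{u,i,b}$ for $u\in Z$ with uniform strings, wherever they are used.
\item Consider each $(u,i,b)$ with $u\in Z$ such that $u\notin I$ or $b\ne y_u[i]$. The string $\rho_{u,i,b}$ is now used only through its image under $G$. Replace that image with a uniform string of length $2\kappa$.
\end{enumerate}
These changes cost $O(tLS\,2^{-S})$ in advantage. Except with probability $2tLS\,2^{-\kappa}$, none of the new strings is in the range of $G$. Then an entry with identifier $u\in Z$ can be authentic only if $u\in I$ and $y=y_u$.

The two modified circuits can differ only on queries whose integer is $\theta$. On such a query, either both output $\bot$, or it is a query over $I$ and they apply $C$ and $C'$ to the correct records. So they are equivalent, and their obfuscations can be distinguished with advantage at most $2^{-S}$.

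Summing over $\theta$ gives advantage $O(2^{\lambda tL}\,tLS\,2^{-S})=O(S^2 2^{-S/2})$, which is negligible. The last circuit is equivalent to one that contains neither $C$ nor $K_1$. After passing to that circuit, we may change the first half of each $y_u$ to $F_{K_1}(u)\oplus R'_u$. The resulting distribution depends only on $(C',R')$. The same argument, started from the encoding of $(C',R')$, ends at the same distribution.
\end{proof}

We may therefore write $\enc{g}$ for the encoding of any presentation of $g$.

\subsection{Removing behavior that requires a lucky guess}

Lemma~\ref{lem:table} never changes the function $g$. The next lemma lets us change it on queries that correctly guess many hidden parities. For $m\ge1$ put
\[
r=2\lambda m+1,\qquad d=\big\lceil(8(r+2))^{1/\beta}\big\rceil,\qquad q(m)=2d=(\lambda m)^{O(1)}.
\]
Let $\Xi$ be a set of $\poly(n)$ \emph{cells}. A \emph{guess} consists of $q(m)$ pairwise disjoint nonempty subsets of $\Xi$, each of size at most $m$, and a bit for each subset. It is \emph{correct} for $z\in\F_2^\Xi$ if each bit is the sum of $z$ over its subset.

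Suppose that each $u\in I$ has a fixed record of length at most $S_0$, which among other things lists some cells. A cell is \emph{visible} from a query if it is listed in the record of one of the entries.

\begin{lemma}\label{lem:guess}
Let $g$ and $g_z$, for $z\in\F_2^\Xi$, be functions on queries over $I$. Suppose the following hold, where the computations are by fixed circuits with at most $S_0$ gates.
\begin{enumerate}
\item From $Q$ and its records one can compute $g(Q)$ and a possibly empty collection of guesses that use only visible cells.
\item From the same data and the bits of $z$ at the visible cells one can compute $g_z(Q)$.
\item If none of the guesses for $Q$ is correct for $z$, then $g_z(Q)=g(Q)$.
\end{enumerate}
If $S$ is at least a certain fixed polynomial in $S_0$, $tL$ and $q(m)$, then $\enc{g_z}\approx\enc{g}$ for a uniformly random secret $z$.
\end{lemma}

We will mask $z$ with an LPN secret. A correct guess confines that secret to a small affine subspace, inside which the noise is low enough to decode by Prange's information-set method~\cite{prange}. The decoding must succeed for all queries simultaneously.

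\begin{proof}
Let $\nu=d(r+1)(r+2)$, so that $16d\le\nu\le d^3$. Draw an LPN instance $b=Av+e$ with $A\in\F_2^{\nu\times d}$. Its noise rate is $d^{-\zeta}\le1/(8(r+2))$. Divide the rows into $d(r+1)$ \emph{blocks} of $r+2$ rows each. Call $v'\in\F_2^d$ \emph{close} if $Av'+b$ has weight at most $\nu/4$. For each cell $\xi$, draw a uniform $a_\xi\in\F_2^d$ and put $o_\xi=z_\xi+\langle a_\xi,v\rangle$. For $E\subseteq\Xi$, write $a_E$ and $o_E$ for the corresponding sums over $E$. The following three events hold except with probability $2^{-\Omega(d)}=\negl(n)$.

\emph{(i) The vector $v$ is the only close vector.} By Hoeffding's inequality, $e$ has weight more than $\nu/4$ with probability at most $\exp(-\nu/32)$. For $v'\ne v$ the vector $Av'+b$ is uniform, so $v'$ is close with probability at most $\exp(-\nu/8)\le\exp(-2d)$. There are fewer than $2^d$ such vectors.

\emph{(ii) For the subsets $E_1,\dots,E_{2d}$ of any guess, the space orthogonal to $a_{E_1},\dots,a_{E_{2d}}$ has dimension less than $r$.} The subsets are disjoint and nonempty, so these vectors are independent and uniform. There are at most $2^{dr}$ subspaces of dimension $r$, and each is orthogonal to all the vectors with probability $2^{-2dr}$. Since $|\Xi|\le2^\lambda$, there are at most $2^{2d\lambda m}=2^{d(r-1)}$ choices of the subsets. The union bound gives $2^{-d}$.

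\emph{(iii) For every subspace $Y$ of dimension at most $r$, some block has no noise and is injective on $Y$.} A given block has noise with probability at most $1/8$, and fails to be injective on $Y$ with probability at most $2^r2^{-(r+2)}=1/4$. The blocks are independent and there are at most $2^{dr}$ subspaces $Y$. The union bound gives $2^{dr}2^{-d(r+1)}=2^{-d}$.

Append to each record the pairs $(a_\xi,o_\xi)$ for the cells it lists. Define a circuit $C_{A,b}$, with $A$ and $b$ hardwired, as follows. On a query $Q$, it considers each guess $(E_i,\pi_i)_{i\le2d}$ for $Q$ and each block $(A',b')$, and it solves the linear system
\[
\langle a_{E_i},v'\rangle=\pi_i+o_{E_i}\quad(i\le 2d),\qquad A'v'=b'.
\]
Suppose one of these systems has a unique solution $v'$ and this solution is close. Then, for the first such $v'$, the circuit evaluates $g_z(Q)$ using $o_\xi+\langle a_\xi,v'\rangle$ in place of $z_\xi$. Otherwise it outputs $g(Q)$. The circuit and the records have size polynomial in $S_0$, $tL$ and $d$.

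When (i)--(iii) hold, this is a presentation of $g_z$. If the circuit finds a close vector, that vector is $v$ by (i), so the output is $g_z(Q)$. If some guess is correct, then $v$ satisfies the equations from that guess, and by (ii) and (iii) it is the unique solution once a suitable block is added. So if the circuit finds nothing, no guess is correct, and its output $g(Q)$ again equals $g_z(Q)$. By Lemma~\ref{lem:table}, $\enc{g_z}$ is indistinguishable from the encoding of $C_{A,b}$ with these records.

Because $z$ is uniform, the pairs $(a_\xi,o_\xi)$ are uniform and independent of $(A,v,e)$. This encoding can therefore be sampled from $(A,b)$ alone. Since $d^\beta\ge\lambda$, the LPN assumption lets us replace $b$ with a uniform vector. By the calculation in (i), there is then no close vector except with negligible probability, and $C_{A,b}$ presents $g$. A second application of Lemma~\ref{lem:table} finishes the proof.
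\end{proof}

\subsection{Hiding the labels while keeping the counts}

We would like to apply Lemma~\ref{lem:guess} with the labels as the hidden bits, but given the counts the labels are not independent. We can obtain independent bits by choosing disjoint pairs of oppositely labeled examples within each bag and hiding which member of each pair is positive. A true query, however, might split very few of the chosen pairs. So we use the lemma in two ways. We first hide the choice of pairs, and remove the queries that split few of them. We then hide the orientations of the pairs, and remove all remaining queries.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put
\[
w=\lceil\log(2\lambda)\rceil,\qquad t=kL\cdot q(1)^w\cdot q(L).
\]
Since $q(1)^w=2^{O((\log\log n)^2)}$, we have $t=(kL)^{O(1)}n^{o(1)}$. Every circuit and record in the presentations below has size at most a fixed polynomial in $t$, whatever the number of bags. So we may take $S$ to be a fixed power of $t$. The examples will have length $S^{O(1)}$, which is at most $n$ when $\gamma$ is small enough.

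\medskip\noindent\emph{The target and the distribution.}
Choose a new key $K$, and let $f(u)=1$ if the first $\log(1/p)$ bits of $F_K(u)$ are zero. Let $C_f$ be the circuit that ignores the records and decides whether a query is true for $f$. Encode it with all records zero. This gives a circuit $W$ and defines a string $x_u$ for every $u\in\{0,1\}^\lambda$. Let $V(x)=1$ if $W$ does not output $\bot$ on a fixed query all of whose entries are $x$. Thus the valid strings are the authentic ones. Let $T$ be the resulting checker, let $c$ be $1$ exactly on the names $(T,u)$ with $f(u)=1$, and let $D$ be the distribution of $(T,x_u)$ for uniform $u$. Each name has mass at most $2^{-\lambda}$.

For independent uniform $u,u'$, pseudorandomness gives
\begin{equation}\label{eq:bias}
\E\big[(p_c-p)^2\big]=\E\big[(f(u)-p)(f(u')-p)\big]=\negl(n).
\end{equation}
So $p_c\ge p/2$ except with negligible probability. In that case there are at least $t$ positive identifiers, which give a true query of singleton groups. Hence $T$ is faithful to $f$ and $c=c_T$.

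Draw any polynomial number $N$ of $k$-bags. Except with negligible probability their identifiers are distinct, and we condition on this. Let $I$ be the set of these identifiers. The bags are determined by the arrangement of $I$ into bags, the counts, and $\enc{g}$, where $g$ says whether a query over $I$ is true. \emph{We claim that $\enc{g}$ can be replaced by $\enc{0}$, the encoding of the zero function, with the arrangement and the counts unchanged.}

\medskip\noindent\emph{Step 1: making the labels random.}
By Lemma~\ref{lem:table}, we may present $g$ by records that give the index of the example's bag, its position in the bag, and all $k$ labels of that bag. The key $K$ is now used only to produce the labels of $I$. So we may replace these with independent bits of bias $p$, and compute the counts from the new labels.

In each bag, join two positions $i\ne i'$ by an \emph{edge} if $|i-i'|<\Delta$, where $\Delta=\min\{k,\lambda\}$. Give this edge the \emph{color} $i+i'\bmod 2^w$, viewed as a string of $w$ bits. Since $2^w\ge2\lambda$, the edges of any one color are disjoint. An edge is \emph{live} if its endpoints have different labels, and a group \emph{cuts} an edge if it contains exactly one endpoint. Any $\Delta$ consecutive positions form a clique, which is connected by live edges if it contains both labels. If this holds for every such window in a bag, then the whole bag is connected by live edges.

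Except with negligible probability, every group of every true query cuts a live edge. In case (I), all bags are connected by live edges except with probability $Nk\,2^{1-\Delta}$. A group whose size is not a multiple of $k$ contains a nonempty proper subset of some bag, and so cuts a live edge. In case (II), we have $\Delta=k$, and no bag is all positive except with probability $Np^k$. A group of a true query contains a positive example. The bag of that example has both labels, so it is connected by live edges. The group has at most $L<k$ members, so it again cuts a live edge.

We may therefore replace $g$ with the function $g_0$ that accepts a query if it is true and each of its groups cuts a live edge.

\medskip\noindent\emph{Step 2: forcing a query to cut chosen edges.}
Given a well-formed query, scan its groups in order, and keep a group if it meets no bag met by a previously kept group. The bags met by one group contain at most $kL$ examples, so they meet at most $kL$ groups. Hence at least $t/(kL)$ groups are kept. Let $\Lambda_0$ be the list of the first $q(1)^wq(L)$ of them. This list does not depend on the labels.

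Choose an independent uniform color $\psi_B\in\{0,1\}^w$ for each bag $B$. Call an edge in $B$ \emph{active} if it is live and has color $\psi_B$. If $g_0(Q)=1$, then for each $U\in\Lambda_0$ take the first live edge that $U$ cuts, and let $B(U)$ and $\chi(U)$ be its bag and its color. The bags $B(U)$ are distinct. Say that $U$ \emph{agrees at $i$} if $\chi(U)$ and $\psi_{B(U)}$ have the same $i$th bit.

For $i=1,\dots,w$, define a function $g_i$ and a list $\Lambda_i$ as follows. If $g_{i-1}(Q)=0$, put $g_i(Q)=0$. Otherwise divide $\Lambda_{i-1}$ into consecutive runs of $q(1)$ groups. If some run has no group that agrees at $i$, put $g_i(Q)=0$. If every run has one, put $g_i(Q)=1$ and let $\Lambda_i$ consist of the first such group from each run.

We have $\enc{g_i}\approx\enc{g_{i-1}}$, even given the arrangement and all the labels. To see this, fix these and the first $i-1$ bits of every $\psi_B$, and apply Lemma~\ref{lem:guess} with $m=1$. The cells are the bags, the hidden bit of $B$ is the $i$th bit of $\psi_B$, and each record holds the fixed data of its own bag. If $g_{i-1}(Q)=0$ there are no guesses. Otherwise each run gives one guess, which says that, for every $U$ in the run, the hidden bit of $B(U)$ differs from the $i$th bit of $\chi(U)$. If no guess is correct then $g_i(Q)=g_{i-1}(Q)$, as the lemma requires.

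So we may replace $g_0$ with $g_w$. If $g_w(Q)=1$, then the $q(L)$ groups in $\Lambda_w$ agree at every bit, and so each of them cuts an active edge.

\medskip\noindent\emph{Step 3: hiding the orientations of the active edges.}
Now fix the arrangement, the colors $\psi_B$, the set of active edges, and the labels of all examples that are not on an active edge. Each active edge has exactly one positive endpoint, so these data determine the counts. For an active edge $\xi$, let $z_\xi$ be the label of its lower endpoint. The labels were independent and identically distributed, and the edges of color $\psi_B$ in $B$ are disjoint. So, given the fixed data, the bits $z_\xi$ are independent and uniform.

Apply Lemma~\ref{lem:guess} with $m=L$, with the active edges as the cells, and with the zero function as the default $g$. Each record holds the fixed data of its own bag, including the active edges in it. The visible bits of $z$ determine all labels in the bags that a query meets, so they suffice to compute $g_w$.

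For a group $U$, let $E(U)$ be the set of active edges that it cuts. Then $|E(U)|\le L$, and the sets $E(U)$ for $U\in\Lambda_0$ are disjoint because these groups meet different bags. The number of positive examples in $U$ is congruent modulo $2$ to
\[
\sum_{\xi\in E(U)}z_\xi+(\text{a bit computable from }U\text{ and its records}).
\]
So the claimed count of $U$ asserts a value for this sum. If $Q$ is well formed and at least $q(L)$ groups in $\Lambda_0$ have $E(U)\neq\emptyset$, we take the assertions of the first $q(L)$ such groups as the only guess for $Q$. Otherwise there is no guess. None of this requires knowing $z$.

If $g_w(Q)=1$, the guess exists by Step 2, and it is correct because $Q$ is true. So $g_w(Q)=0$ whenever there is no correct guess. The lemma gives $\enc{g_w}\approx\enc{0}$ given the fixed data, which proves the claim.

\medskip\noindent\emph{Step 4: the error of a learner.}
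Run the learner on all the bags but the last, and let $h$ be its hypothesis. Let $x_1$ and $J$ be the first example and the count of the last bag, and put $X=h(x_1)(J-kp)$. With $\enc{0}$ in place of $\enc{g}$, the count $J$ has mean $kp$ and is independent of the examples and the other counts, so $\E[X]=0$. Since $X$ is efficiently computable and $|X|\le k$, the claim shows that $|\E[X]|$ is negligible for the real bags. For these,
\[
\E[X\mid c,D,h]=\E_D[hc]-p\,p_h+(k-1)\,p_h\,(p_c-p).
\]
By~\eqref{eq:bias}, the expectation of $\E_D[hc]-p\,p_h$ is therefore negligible. Finally, since $p\le1/2$, the error of $h$ is
\[
p_c+p_h-2\,\E_D[hc]\ \ge\ p_c-2\big(\E_D[hc]-p\,p_h\big).
\]
Taking expectations and using~\eqref{eq:bias} again gives the bound $p-\negl(n)$.
\end{proof}

\section{Comparing $\LLP_k$ to $\LLP_\ell$}\label{sec:compare}

It remains to put the pieces together. We first note that Theorem~\ref{thm:hard} rules out all three learning goals.

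\begin{corollary}\label{cor:goals}
Under the hypotheses of Theorem~\ref{thm:hard}, if $(k,L)\in\Pi_n$ for every $n$ in the infinite set, then $H_\Pi\notin\LLP_k$. The same holds for improper learning and for proportion matching.
\end{corollary}

\begin{proof}
Run the supposed learner with $\epsilon=\delta=p/4$. This takes polynomial time, because $p\ge1/(2n)$ and $c_T$ has size $\poly(n)$. A proper or improper learner would have expected error at most $p/2+\negl(n)$, contradicting Theorem~\ref{thm:hard}. A learner that matches proportions would return $h\in H_\Pi$ with $p_h\ge p/4$, except with probability $p/4+\negl(n)$. A list of polynomial size has negligible mass, and $c_{T'}$ has mass zero for $T'\ne T$. So such an $h$ equals $c$, and we reach the same contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\preceq\ell$, run a learner for $\ell$-bags on the output of Proposition~\ref{prop:sim}.

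Now suppose $k\not\preceq\ell$. Let $\Pi_n$ consist of all types $(k',\ell(n))$ with $k'\nmid\ell(n)$. By Theorem~\ref{thm:learn}, $H_\Pi\in\LLP_\ell$. For each $C=1,2,\dots$ there are arbitrarily large $n$ at which (a), (b) and (c) all fail. So there is an infinite sequence of $n$ along which $k\nmid\ell$ and $k\to\infty$, and along which either $k/\log n\to\infty$ or $\ell<k$. Put $L=\ell$. The first alternative is case (I) of Theorem~\ref{thm:hard}. In the second, some subsequence has either $k>\log^2n$, which is again case (I), or $k\le\log^2n$, which is case (II). Corollary~\ref{cor:goals} now gives $H_\Pi\notin\LLP_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Take $H=H_\Pi$ with $\Pi_n=\{(k,\lfloor n^\gamma\rfloor):k\in\mathcal K_n\}$. If $\ell\le n^\gamma$ is not in $\mathcal K_n$, then no member of $\mathcal K_n$ divides it, and Theorem~\ref{thm:learn} applies. If $k(n)\in\mathcal K_n$ infinitely often, then case (I) of Theorem~\ref{thm:hard} and Corollary~\ref{cor:goals} apply to those $n$, with $p=1/2$.
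\end{proof}

\section{Conclusion}

We have determined, under Assumption~\ref{ass}, how efficient learning from bags of independent examples depends on the bag size. Bounded sizes are equivalent to PAC learning, unbounded sizes up to $O(\log n)$ are ordered by magnitude, and larger sizes are ordered by divisibility. These distinctions are purely computational: the functions $c_T$ have polynomial description length, so polynomially many bags of any of these sizes suffice to learn them given unlimited time~\cite{easy,li}. One consequence is that enlarging the bags of an aggregated data set can increase what an efficient observer learns from it.

Our separating classes are built from obfuscated programs. We do not know whether a natural class behaves in the same way, or whether weaker assumptions give the same classification. The proof also needs an example to be long enough to hold a circuit that reads many bags, which is why the sizes are limited to $n^\gamma$. Finally, we have compared only fixed sizes. It remains open how these models compare with those in which the size varies from bag to bag.

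\end{document}
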